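\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\mR{\mathbb{R}}\def\mE{\mathbb{E}}\def\mP{\mathbb{P}}\def\mB{\mathbb{B}}
\def\cO{\mathcal{O}}\def\cM{\mathcal{M}}\def\cE{\mathcal{E}}
\def\cB{\mathcal{B}}\def\cF{\mathcal{F}}\def\cS{\mathcal{S}}
\def\eps{\varepsilon}\def\Grad{\mathsf{Grad}}\def\Diff{\mathsf{Diff}}
\def\Solve{\mathsf{Solve}}\DeclareMathOperator{\rms}{rms}

\begin{document}
\title{A Ridge-Descent Approach for Decentralized Zeroth-Order Minimax Optimization under \L{}ojasiewicz Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known complexity bounds for nonconvex minimax optimization worsen with the condition number $\kappa$ or the \L{}ojasiewicz exponent of the inner problem. We show that for game stationarity this dependence can be removed from the leading term, without assuming concavity. Our tool is a geometric theorem on the set of best responses, called the ridge. If the inner problem satisfies a \L{}ojasiewicz inequality and the ridge is a manifold without boundary, then near each ridge point either the full gradient is small or the objective decreases along the ridge at a rate independent of the conditioning. For $K$ agents in dimension $d$, with bounded variance and expected smoothness, we obtain zeroth-order methods that use $\cO(d\eps^{-3}/K)$ queries per agent, up to terms of lower order as $\eps\to0$. This covers
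(i) Polyak--\L{}ojasiewicz (PL) problems with such a ridge, for example those with unique best responses, where the lower-order term is exponential in $d$; and
(ii) problems with such a ridge and any \L{}ojasiewicz exponent below one, provided the objective is smooth to a sufficiently high order.
Both results leave local computation unrestricted. For PL problems whose dual gradient has a Lipschitz Jacobian, we also give a polynomial-time method with $\cO(d)$ memory. For small $\eps$ it needs $\cO(d\eps^{-3}/K+d(\kappa^2/K+\sqrt\kappa)\eps^{-2})$ queries per agent and $\cO(\sqrt\kappa\,\eps^{-2})$ network averages.
\end{abstract}

\section{Introduction}
\IEEEPARstart{Z}{eroth}-order (ZO) methods are used when losses can be evaluated but gradients are unavailable or too costly. In robust and fair learning over networks they are applied to
\begin{align}
\min_{x\in\mR^{d_1}}\max_{y\in\mR^{d_2}}J(x,y)=\frac1K\sum_{k=1}^KJ_k(x,y),\qquad J_k(x,y)=\mE\,Q_k(x,y;\xi_k).\label{eq:problem}
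\end{align}
Agent $k$ can sample $\xi_k$ and evaluate $Q_k$. In the finite-sum setting $\xi_k$ is uniform over $N$ items, and in the stochastic setting we put $N=\infty$. The goal is a game-stationary point, at which both partial gradients of $J$ are at most $\eps$.

Cai, Zhao, Armacki, Chen and Sayed \cite{zoma} introduced the ZOMA framework for \eqref{eq:problem} under a PL condition in $y$. With coordinate-wise estimators, its leading query complexities are $d\kappa^3\eps^{-3}/K$ and $d\kappa^2\sqrt{N/K}\eps^{-2}$ in the two settings. Without the powers of $\kappa$, these would be the rates of minimization. We study whether the inner maximization has to raise the leading cost at all.

\subsection{Related works}
\textbf{Minimization.} Recursive variance reduction \cite{sarah,spider} finds an $\eps$-stationary point with $\cO(\eps^{-3})$ sample gradients, which is optimal in high dimension \cite{arjevani}. ZO versions use $\cO(d\eps^{-3})$ values \cite{spider,ji}. With exact derivatives up to order $p$ and a Lipschitz $p$th derivative, the complexity is $\Theta(\eps^{-1-1/p})$ \cite{birgin,carmon}.

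\textbf{Minimax complexity.} For strongly concave inner problems, the best stochastic rate we know of is $\cO(\kappa^{3/2}\eps^{-3})$ \cite{spde}. It is optimal among zero-respecting methods when the goal is stationarity of the value function $P(x)=\max_yJ(x,y)$ \cite{zwy,songxu}. For that goal, the finite-sum complexity has leading order $\kappa\sqrt N\eps^{-2}$ when $\kappa\le\sqrt N$ \cite{zhou}, and deterministic methods need $\Omega(\kappa\eps^{-2})$ gradients on PL problems \cite{panli}. Under a \L{}ojasiewicz inequality with exponent $\theta>1/2$, the stochastic rate of \cite{khanxu} is $\cO(\eps^{-6\theta})$. Without structure in $y$, exponentially many queries may be needed \cite{bernasconi}.

\textbf{Ridge and penalty methods.} Following the set of best responses was proposed in \cite{ridge} to obtain local convergence. Penalizing dual stationarity, in the spirit of \cite{fletcher}, turns a minimax problem into a minimization problem. This was used in \cite{hu,ma} under strong concavity and in \cite{dong} under nondegeneracy of the dual Hessian. To our knowledge, these works do not give a stochastic leading term free of the conditioning. This motivates three questions.

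\textbf{Q1:} \emph{Must the leading cost of game stationarity depend on the PL constant?}

\textbf{Q2:} \emph{Must a degenerate inner maximum worsen the exponent of $\eps$?}

\textbf{Q3:} \emph{Can the dependence on $\kappa$ be removed from the leading term by an efficient method that also communicates less?}

\begin{table}[t]
\centering
\caption{\normalfont Leading orders per agent for small $\eps$. Gradient counts are multiplied by $d$. $D$: network diameter. $1-\lambda$: spectral gap. SC: strongly concave. M: manifold ridge. Corollaries \ref{cor:pl} and \ref{cor:loj} treat $d$ as fixed and do not count local computation.}
\label{tab:comparison}
\begin{tabular}{@{}lllcc@{}}
\toprule
Regime&Method&Inner problem&Rounds&ZO queries\\\midrule
Stochastic&ZOMA \cite{zoma}&PL&$\kappa^3\eps^{-3}/K$&$d\kappa^3\eps^{-3}/K$\\
Finite-sum&ZOMA \cite{zoma}&PL&$\kappa^2\eps^{-2}/(1-\lambda)^{3/2}$&$d\kappa^2\sqrt{N/K}\,\eps^{-2}$\\
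Stochastic&\cite{spde}, $K=1$&SC&---&$d\kappa^{3/2}\eps^{-3}$\\
Stochastic&\cite{khanxu}, $K=1$&exponent $\theta>1/2$&---&$d\eps^{-6\theta}$\\\midrule
Stochastic&Corollary \ref{cor:pl}&PL, M&$(D+(2\kappa)^{\cO(d)})\eps^{-2}$&$d\eps^{-3}/K$\\
Stochastic&Corollary \ref{cor:loj}&$\theta<p/(p+1)$, M, Lipschitz $\nabla^pJ$&$(D+(d+1)^{p-1})\eps^{-1-1/p}$&$d\eps^{-3}/K$\\
Stochastic&Theorem \ref{thm:fast}&PL, Lipschitz $\nabla\nabla_yJ$&$D\sqrt\kappa\,\eps^{-2}$&$d\eps^{-3}/K$\\
Finite-sum&Theorem \ref{thm:fast}&PL, Lipschitz $\nabla\nabla_yJ$&$D\sqrt\kappa\,\eps^{-2}$&$d(\sqrt{N/K}+\kappa^2/K+\sqrt\kappa)\eps^{-2}$\\\bottomrule
\end{tabular}

\smallskip
{\footnotesize The hybrid bounds of \cite{zoma} have the same powers of $\kappa$. Their smaller powers of $d$ rest on an additional variance assumption.}
\end{table}

\subsection{Novelty and challenges}
$\bullet$ The usual analysis tracks $\nabla P$. Noise in $\nabla_yJ$ is then amplified by the sensitivity of the best response. Moreover, $y$ travels much farther than $x$, and a variance-reduced estimator pays for the distance traveled. We instead descend $J$ along the ridge and measure distance in $(x,y)$ jointly. Gradients are then needed only to accuracy of order $\eps$, along a path of length $\cO(1/\eps)$, exactly as in minimization.

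$\bullet$ Such a descent can stall where $\nabla_xJ$ is still large, so we must show that a game-stationary point lies nearby, off the ridge. Without concavity no minimax theorem is available, and PL is not preserved by a small linear perturbation. We use a linking argument in the style of the saddle point theorem \cite{rabinowitz}, made quantitative by the \L{}ojasiewicz length estimate \cite{kurdyka}.

\subsection{Contributions}
We develop a \textbf{RI}dge \textbf{DE}scent framework, termed \textbf{RIDE}. The ZO bounds assume bounded variance, expected smoothness and sufficiently small $\eps$; see Table~\ref{tab:comparison}.

$\bullet$ We prove a descent theorem for manifold ridges under a \L{}ojasiewicz inequality (Theorem \ref{thm:ridge}). It bounds the number of local gradient models needed for game stationarity (Theorem \ref{thm:model}).

$\bullet$ For manifold ridges in fixed dimension, with unrestricted local computation, we answer Q1 and Q2 in the negative. The PL result needs no smoothness beyond that of \cite{zoma}. For an exponent $\theta<1$, a Lipschitz derivative of order $p>\theta/(1-\theta)$ reduces $\eps^{-6\theta}$ to $\eps^{-3}$. In that case the \L{}ojasiewicz parameters enter only the admissible range of $\eps$.

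$\bullet$ For PL problems whose dual gradient has a Lipschitz Jacobian, we answer Q3 in the affirmative (Theorem \ref{thm:fast}). Best responses need not be unique, and the query bound is linear in $d$.

\textbf{Paper organization.} Section \ref{sec:prelim} gives the estimators and assumptions. Section \ref{sec:dev} presents the algorithms and Section \ref{sec:main} the guarantees. The proofs are in the appendices.

\textbf{Notation.} We write $z=(x,y)$, $d=d_1+d_2$ and $G=\nabla_yJ$. The $y$-block of $g\in\mR^d$ is $g^y$, and $\iota u=(0,u)$ for $u\in\mR^{d_2}$. The closed Euclidean ball is $\mB(z,R)$, and $\rms(X)=(\mE\|X\|^2)^{1/2}$. In formal statements and proofs, $\cO(\cdot)$ hides only absolute constants.

\section{Preliminaries}\label{sec:prelim}
\subsection{ZO Estimators and Communication}
As in \cite{zoma}, a sample gradient is replaced by the coordinate-wise estimator
\[
\sum_{j=1}^d\frac{Q_k(z+\delta e_j;\xi)-Q_k(z-\delta e_j;\xi)}{2\delta}\,e_j .
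\]
Evaluations are exact, so $\delta>0$ can be taken as small as needed at no cost.

We use two primitives with a batch parameter $b>0$. In both, each agent draws $\lceil b/K\rceil$ fresh samples, and the results are averaged over samples and agents. The primitive $\Grad(z;b)$ averages the estimator at $z$. The primitive $\Diff(z',z;b)$ averages its difference between $z'$ and $z$, using the same sample at both points. Each call costs $\cO(d(b/K+1))$ queries per agent. For finite sums, $\Grad$ may be replaced by a full pass, which counts as $b=NK$.

The network is connected and has diameter $D$. In one round, each agent sends $\cO(d)$ numbers to each neighbor. We compute exact averages along a breadth-first spanning tree, whereas \cite{zoma} uses gossip. Averaging $n$ vectors takes $\cO(D+n)$ rounds by pipelining. If the graph supports a symmetric gossip matrix with spectral gap $1-\lambda$, then $D=\cO(\log K/\sqrt{1-\lambda})$ \cite{chung}. All agents hold the same iterates and share a random seed.

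\subsection{Assumptions}
\begin{definition}[\textbf{Game stationarity}]
A random point $w$ is $\eps$-game stationary if $\mE\|\nabla J(w)\|^2\le\eps^2$.
\end{definition}
This implies the criterion of \cite{zoma}. Let $P(x)=\sup_yJ(x,y)$, and let $\psi(z)=P(x)-J(z)$ be the dual gap.

\begin{Assumption}\label{as:loj}
We have $P^\star=\inf P>-\infty$. There are $\nu>0$, $\tau\ge0$ and $\alpha\in(1,2]$ such that, for all $z$,
\[
\psi(z)\le\phi(\|G(z)\|),\qquad \phi(s)\triangleq\frac{s^2}{2\nu}+\tau s^\alpha .
\]
\end{Assumption}
The case $\tau=0$, $\alpha=2$ is the PL condition. In general the \L{}ojasiewicz exponent is $\theta=1/\alpha$. For example, the quartic maximum of $-y^4/(1+y^2)$ has $\alpha=4/3$. The \emph{ridge} is the closed set $\cM=\{G=0\}=\{\psi=0\}$. We also define the length scale
\begin{align}
r(\eps)\triangleq\frac{\alpha}{\alpha-1}\,\frac{\phi(\eps)}{\eps},\label{eq:r}
\end{align}
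which equals $\eps/\nu$ in the PL case. We are given a starting point $z_0$ and a bound $\Delta>0$ with $\Delta\ge P(x_0)-P^\star+\psi(z_0)$.

\begin{Assumption}\label{as:oracle}
The losses are continuously differentiable, and samples are independent. For all $k,z,z'$ we have $\mE\nabla Q_k(z;\xi)=\nabla J_k(z)$ and
\[
\mE\|\nabla Q_k(z;\xi)-\nabla J_k(z)\|^2\le\sigma^2,\qquad
\mE\|\nabla Q_k(z;\xi)-\nabla Q_k(z';\xi)\|^2\le L^2\|z-z'\|^2 .
\]
\end{Assumption}
These are the oracle assumptions of \cite{zoma}, written for the joint gradient. They imply that $\nabla J$ is $L$-Lipschitz, and they do not restrict heterogeneity. Without loss of generality, $\sigma>0$ and $\kappa\triangleq L/\nu\ge1$.

\begin{Assumption}\label{as:manifold}
The ridge is a topological manifold without boundary: each of its points has a neighborhood in $\cM$ that is homeomorphic to a Euclidean space.
\end{Assumption}
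This assumption is not made in \cite{zoma}. Given Assumptions \ref{as:loj} and \ref{as:oracle}, it holds whenever best responses are unique. It also holds for every PL problem with continuously differentiable $G$; see Lemma \ref{lem:manifold}.

\section{Development of RIDE}\label{sec:dev}
\subsection{Ridge Descent with Local Models}
Algorithm \ref{alg:model} is a trust-region method. At iteration $t$ it builds a continuous vector field $m_t$ that approximates $\nabla J$ on $\cB_t=\mB(z_t,2R)$. The model error and the model value are
\[
\cE_t=\max_{z\in\cB_t}\|m_t(z)-\nabla J(z)\|,\qquad
\widehat J_t(z)=\int_0^1\langle m_t(z_t+s(z-z_t)),z-z_t\rangle\,ds .
\]
If the approximate ridge can be reached by changing $y$ alone, the method \emph{minimizes} $\widehat J_t$ over the approximate ridge, in both variables. Otherwise it ascends in $y$. Ties are broken by a fixed measurable rule.

\begin{algorithm}[h]
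\caption{\textbf{RIDE} with local models}\label{alg:model}
\begin{algorithmic}[1]
\STATE \textbf{Input:} accuracy $\eps$, radius $R$, and $T=\lceil100\Delta/(\eps R)\rceil$.
\REPEAT
\STATE Restart from $z_0$ with fresh randomness. Draw $\hat t$ uniformly from $\{0,\dots,T-1\}$.
\FOR{$t=0,\dots,\hat t$}
\STATE Build $m_t$. Set $\cF_t=\{z\in\cB_t:\|m_t^y(z)\|\le\eps/2\}$ and $\cS_t=\{x_t\}\times\mB(y_t,R)$.
\STATE If $\cF_t\cap\cS_t\ne\emptyset$, take $z_{t+1}\in\arg\min_{\cF_t}\widehat J_t$. Otherwise take $z_{t+1}\in\arg\max_{\cS_t}\widehat J_t$.
\ENDFOR
\STATE Take $w\in\arg\min_{\cB_{\hat t}}\|m_{\hat t}\|$.
\UNTIL{$\|m_{\hat t}(w)\|\le5\eps/4$}
\RETURN $w$
\end{algorithmic}
\end{algorithm}

The gradient at the current iterate is estimated by the recursion of \cite{sarah,spider}. A \emph{tracker} with step bound $h$, period $\ell$ and tolerance $\varsigma$ maintains a vector $g$. Initially and after every $\ell$ steps, it resets $g$ to $\Grad(z;9\sigma^2/\varsigma^2)$, or uses a full pass if that is cheaper. After a move from $z$ to $z'$ with $\|z'-z\|\le h$, it sets
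\begin{align}
g\leftarrow g+\Diff(z',z;9\ell L^2h^2/\varsigma^2).\label{eq:tracker}
\end{align}
Our ZO models have the form
\begin{align}
m_t(z_t+v)=g_t+\sum_{j=1}^nl_j(v)\,\Diff(z_t+\zeta_j,z_t;b),\label{eq:model}
\end{align}
with nodes $\zeta_j$ and weights $l_j$ given in Appendix \ref{app:cor}. The sum involves only differences over short distances, so its cost is of lower order.

\subsection{An Efficient Variant for PL Problems}
Suppose that $G$ has a $\rho$-Lipschitz Jacobian $A(z)$. We replace $Q_k(z;\xi)$ by $(L/\bar\eps^2)Q_k(\bar\eps z/L;\xi)$, where $\bar\eps=10^{-5}\eps$. In these units $L=1$, gradients are measured in multiples of $\bar\eps$, and $\Delta$ stands for $L\Delta/\bar\eps^2$.

Put $c=\lceil16\kappa\rceil$. At a state $(z,g)$, linearizing $J$ and $G$ in the penalty function $J+\frac c2\|G\|^2$ gives the convex quadratic
\begin{align}
q(v)=\langle g,v\rangle+\frac c2\|g^y+A(z)v\|^2-\frac c2\|g^y\|^2,\qquad \chi\triangleq-\min_{\|v\|\le1}q(v)\ge0 .\label{eq:q}
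\end{align}
If $\chi$ is large, minimizing $q$ gives a descent step. If $\chi$ is small, a long extrapolation in $y$ gives a point with small gradient. The routine $\Solve(z,g;\eta)$ of Lemma \ref{lem:solve} minimizes $q$ over the unit ball to expected accuracy $\eta$. It uses only calls to $\Diff$ and never forms $A(z)$.

\begin{algorithm}[h]
\caption{\textbf{RIDE} with a linearized ridge (normalized units)}\label{alg:fast}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $c=\lceil16\kappa\rceil$, $T=c\lceil64\Delta/c\rceil$, and $B$ from Theorem \ref{thm:fast}.
\LOOP
\STATE Restart from $z_0$. Maintain $g$ by a fresh tracker with $h=1$, $\varsigma=1/100$ and period $\ell=2c\lceil\sqrt B/c\rceil$, counted in slots. Resets occur between cycles. An inactive slot leaves $(z,g)$ unchanged.
\FOR{each of $T/c$ cycles}
\STATE \underline{\texttt{Stage 1: $c$ ascent slots.}} A slot is active if $\|g^y\|>1/2$. It then moves $z$ by $\iota g^y/(4\|g^y\|)$.
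\STATE \underline{\texttt{Stage 2: $c$ descent slots.}} The stage is \emph{open} if $\|g^y\|\le1/2$ at its start. A slot is active if the stage is open and $\|g^y\|\le1$. It then moves $z$ by $\Solve(z,g;1)$.
\ENDFOR
\STATE Draw one of the $T$ descent slots uniformly (this can be done in advance). Let $(z,g)$ be the state at its start.
\IF{that slot was active}
\STATE Set $v=\Solve(z,g;1/c)$ and $w=z+c\,\iota\big(g^y+\Diff^y(z+v,z;c^2)\big)$.
\STATE Estimate $\nabla J(w)$ as in a tracker reset. If the estimate has norm at most $14$, \textbf{return} $w$.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\section{Main results}\label{sec:main}
We begin with the geometric statement behind both algorithms.

\begin{Theorem}[\textbf{Ridge descent}]\label{thm:ridge}
Let $\nabla J$ be Lipschitz, and let Assumptions \ref{as:loj} and \ref{as:manifold} hold. For every $z^\star\in\cM$ and all $\eps,s>0$, the ball $\mB(z^\star,r(\eps)+3s)$ contains either
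\begin{enumerate}
\item a point $w$ with $\|\nabla J(w)\|\le\eps$, or
\item a point $z'\in\cM$ with $J(z')\le J(z^\star)-\eps s$.
\end{enumerate}
\end{Theorem}
Thus the conditioning only sets a length scale. For $s\ge r(\eps)$, the second alternative gives a decrease of at least $\eps/4$ per unit distance.

\begin{remark}
Assumption \ref{as:manifold} cannot be dropped from Theorem \ref{thm:ridge}. Take $J(x,y)=-2\eps x-\frac\nu2(\gamma x-y)_+^2$ with $\gamma>6$. It is $\nu$-PL in $y$, its ridge is the half-plane $y\ge\gamma x$, and $\partial_xJ\le-2\eps$ everywhere. A ridge point with $J\le-\eps s$ has $y\ge\gamma s/2$. Both alternatives therefore fail at $z^\star=0$ for large $s$. Flattening the linear term far outside the ball makes $P$ bounded below.
\end{remark}

\subsection{Case: Local Models}
\begin{Theorem}\label{thm:model}
Let $\nabla J$ be Lipschitz, and let Assumptions \ref{as:loj} and \ref{as:manifold} hold. Suppose that $R\ge100\,r(\eps)$ and that $\rms(\cE_t)\le\eps/400$ for every $t$. Then Algorithm \ref{alg:model} returns a $2\eps$-game stationary point. The expected number of models it builds is at most $2\lceil100\Delta/(\eps R)\rceil$.
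\end{Theorem}

Below, FC is the expected number of function queries per agent, and CC is the expected number of communication rounds.

\begin{Corollary}[\textbf{PL problems}]\label{cor:pl}
Let Assumptions \ref{as:loj}--\ref{as:manifold} hold with $\tau=0$, and let $\eps^2\le\nu\Delta$. With suitable models \eqref{eq:model}, Algorithm \ref{alg:model} returns a $2\eps$-game stationary point with
\[
\mathrm{FC}=\cO\Big(\frac{d\sigma L\Delta}{K\eps^3}+\frac{d\sigma^2}{K\eps^2}\Big)+(2\kappa)^{\cO(d)}\frac{L\Delta}{\eps^2},\qquad
\mathrm{CC}=\cO\Big(\big(D+(2\kappa)^{\cO(d)}\big)\frac{\nu\Delta}{\eps^2}\Big).
\]
\end{Corollary}

\begin{Corollary}[\textbf{General exponents}]\label{cor:loj}
Let Assumptions \ref{as:loj}--\ref{as:manifold} hold, and let $\nabla^pJ$ be $\rho_p$-Lipschitz for some $\rho_p>0$ and some integer $p>1/(\alpha-1)$. Put $R=\frac12(\eps/(1200\rho_p))^{1/p}$ and $n=\binom{d+p-1}{p-1}$. Suppose that $100\,r(\eps)\le R\le\Delta/\eps$, which holds for all sufficiently small $\eps$. With suitable models \eqref{eq:model}, Algorithm \ref{alg:model} returns a $2\eps$-game stationary point with
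\begin{align*}
\mathrm{FC}&=\cO\Big(\underbrace{\frac{d\sigma L\Delta}{K\eps^3}+\frac{d\sigma^2}{K\eps^2}}_{\text{gradient tracker}}+\underbrace{C_{d,p}\,\Delta\Big[\frac{L^2}{K\rho_p^{1/p}\eps^{3-1/p}}+\frac{\rho_p^{1/p}}{\eps^{1+1/p}}\Big]}_{\text{local models}}\Big),\\
\mathrm{CC}&=\cO\big((D+n)\,\rho_p^{1/p}\Delta\,\eps^{-1-1/p}\big).
\end{align*}
Here $C_{d,p}$ depends only on $d$ and $p$, and is polynomial in $d$ for fixed $p$.
\end{Corollary}
Neither bound contains $\nu$, $\tau$ or $\alpha$. Higher-order smoothness is required only of the global cost $J$, not of the local costs or the samples. For a quartic inner maximum, $p=4$ suffices, and $\eps^{-9/2}$ becomes $\eps^{-3}$.

\begin{Corollary}[\textbf{Exact derivatives}]\label{cor:exact}
Under the conditions on $J$ and $\eps$ in Corollary \ref{cor:loj}, a $2\eps$-game stationary point can be found with $\cO(\rho_p^{1/p}\Delta\,\eps^{-1-1/p})$ expected evaluations of $(\nabla J,\dots,\nabla^pJ)$, in any dimension.
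\end{Corollary}
This is the rate of $p$th-order minimization \cite{birgin,carmon}.

\subsection{Case: Linearized Ridge}
\begin{Theorem}\label{thm:fast}
Let Assumptions \ref{as:loj} and \ref{as:oracle} hold with $\tau=0$, and let $\nabla_yJ$ have a $\rho$-Lipschitz Jacobian. Let $\eps\le\min\{\nu^2/\rho,\sqrt{L\Delta}/\kappa\}$ and $B=\min\{1+\sigma^2/\eps^2,\,NK\}$. For sufficiently small $\delta$, Algorithm \ref{alg:fast} returns an $\eps$-game stationary point with
\[
\mathrm{FC}=\cO\Big(\underbrace{\frac{dB}K+\frac{d\sqrt B}{K}\frac{L\Delta}{\eps^2}}_{\text{cost of minimization}}+\underbrace{d\Big(\frac{\kappa^2}K+\sqrt\kappa\Big)\frac{L\Delta}{\eps^2}}_{\text{conditioning}}\Big),\qquad
\mathrm{CC}=\cO\Big(D\sqrt\kappa\,\frac{L\Delta}{\eps^2}\Big).
\]
Each agent stores $\cO(1)$ vectors and performs $\cO(1)$ vector operations per sample and per message.
\end{Theorem}

\subsection{Discussion and Technical Insights}
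\textbf{Sampling and conditioning costs add.} In Theorem \ref{thm:fast}, the conditioning term contains neither $\sigma$ nor $N$. The query bound is free of $\kappa$ once $\sqrt B\ge\kappa^2+K\sqrt\kappa$. The same algorithm lowers the power of $\kappa$ in the best communication bound of \cite{zoma} from $2$ to $1/2$. Under the added Jacobian condition, both resources therefore improve together.

\textbf{The gradient count is optimal.} Let $K=1$ and $N=\infty$, and let $\eps\le\sigma/\kappa^2$ in addition to the conditions of Theorem \ref{thm:fast}. Given sample gradients directly, Algorithm \ref{alg:fast} uses $\cO(\sigma L\Delta\eps^{-3}+\sigma^2\eps^{-2})$ of them in every dimension. This matches the lower bound of \cite{arjevani}, which applies through $J(x,y)=f(x)-\frac\nu2\|y\|^2$. We do not prove a lower bound for the factor $d$.

\textbf{The criterion matters.} Under PL, an $\eps$-game stationary point is only guaranteed to be $\cO(\kappa\eps)$-stationary for $P$. Our results therefore do not conflict with \cite{zwy,songxu,zhou,panli}. They show that, on the classes studied here, the factors of $\kappa$ that multiply the sampling cost in \cite{zwy,songxu,zhou} do not carry over to game stationarity.

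\textbf{Algorithm \ref{alg:model} is an oracle result.} Its subproblems are nonconvex and may take time exponential in $d$. The bounds of \cite{zoma,khanxu} need neither this computation, nor Assumption \ref{as:manifold}, nor higher-order smoothness. We have not optimized numerical constants, and we report no simulations.

\section{Conclusion}
For minimax problems with a \L{}ojasiewicz inequality and a manifold ridge, the conditioning of the inner problem only sets a length scale for descent. In fixed dimension, this gives game stationarity the leading query cost of minimization, for PL problems and for sufficiently smooth degenerate problems. A Lipschitz dual Jacobian makes the PL result efficient. Two questions are left open here: ridges with boundary in fixed dimension, and a polynomial-time method for degenerate maxima.

\begin{thebibliography}{99}
\bibitem{zoma} H. Cai, Y. Zhao, A. Armacki, J. Chen, and A. H. Sayed, ``A unified zeroth-order approach for decentralized minimax optimization,'' arXiv:2606.12124, 2026.
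\bibitem{sarah} L. M. Nguyen, J. Liu, K. Scheinberg, and M. Tak\'a\v{c}, ``SARAH: A novel method for machine learning problems using stochastic recursive gradient,'' in \emph{ICML}, 2017.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, and T. Zhang, ``SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator,'' in \emph{NeurIPS}, 2018.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, vol. 199, 2023.
\bibitem{ji} K. Ji, Z. Wang, Y. Zhou, and Y. Liang, ``Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization,'' in \emph{ICML}, 2019.
\bibitem{birgin} E. G. Birgin, J. L. Gardenghi, J. M. Mart\'inez, S. A. Santos, and Ph. L. Toint, ``Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models,'' \emph{Math. Program.}, vol. 163, 2017.
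\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol. 184, 2020.
\bibitem{spde} H. Zhang, M. Zhang, Z. Xu, and Y. Dai, ``Single-loop stochastic projected damped extragradient methods for nonconvex--(strongly) concave minimax optimization,'' arXiv:2609.21747, 2026.
\bibitem{zwy} S. Zhang, Q. Wu, and J. Yang, ``Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization,'' arXiv:2609.35206, 2026.
\bibitem{songxu} J. Song and Z. Xu, ``Lower bounds for stochastic first-order algorithms with variance reduction in nonconvex--concave minimax optimization,'' arXiv:2610.01662, 2026.
\bibitem{zhou} Q. Zhou, ``Near-optimal complexity of finite-sum nonconvex-strongly-concave minimax optimization,'' arXiv:2610.04944, 2026.
\bibitem{panli} S. Pan and J. Li, ``Lower bounds for nonconvex-P\L{} minimax optimization,'' arXiv:2608.26799, 2026.
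\bibitem{khanxu} M. Khan and Y. Xu, ``A variance reduced framework for nonconvex-nonconcave stochastic minimax problems with extended Kurdyka--\L{}ojasiewicz property,'' arXiv:2602.20357, 2026.
\bibitem{bernasconi} M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender, ``Min-max optimization requires exponentially many queries,'' arXiv:2605.13806, 2026.
\bibitem{ridge} Y. Wang, G. Zhang, and J. Ba, ``On solving minimax optimization locally: A follow-the-ridge approach,'' in \emph{ICLR}, 2020.
\bibitem{fletcher} R. Fletcher, ``A class of methods for nonlinear programming with termination and convergence properties,'' in \emph{Integer and Nonlinear Programming}, North-Holland, 1970.
\bibitem{hu} X. Hu, K.-C. Toh, S. Wang, and N. Xiao, ``A minimization approach for minimax optimization with coupled constraints,'' arXiv:2408.17213, 2024.
\bibitem{ma} B. Ma, N. Xiao, and J. Zhang, ``A single-loop regularized Newton method for nonconvex-strongly-concave minimax optimization,'' arXiv:2606.07003, 2026.
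\bibitem{dong} M. Dong, Y. Yao, and J. Zhang, ``Obtaining game-stationary points for smooth nonconvex-nonconcave minimax problems via first-order methods,'' arXiv:2609.32970, 2026.
\bibitem{rabinowitz} P. H. Rabinowitz, \emph{Minimax Methods in Critical Point Theory with Applications to Differential Equations}. AMS, 1986.
\bibitem{kurdyka} K. Kurdyka, ``On gradients of functions definable in o-minimal structures,'' \emph{Ann. Inst. Fourier}, vol. 48, 1998.
\bibitem{chung} F. R. K. Chung, V. Faber, and T. A. Manteuffel, ``An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian,'' \emph{SIAM J. Discrete Math.}, vol. 7, 1994.
\bibitem{rebjock} Q. Rebjock and N. Boumal, ``Fast convergence to non-isolated minima: Four equivalent conditions for $C^2$ functions,'' arXiv:2303.00096, 2023.
\bibitem{spanier} E. H. Spanier, \emph{Algebraic Topology}. McGraw-Hill, 1966.
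\bibitem{lan} G. Lan, ``An optimal method for stochastic composite optimization,'' \emph{Math. Program.}, vol. 133, 2012.
\end{thebibliography}

\appendices
\section{Basic Lemmas}
Throughout the proofs, we put $\beta\triangleq2L\sqrt d\,\delta$ and use the potential
\[
V(z)\triangleq P(x)+\psi(z)=J(z)+2\psi(z).
\]
It satisfies $V\ge P^\star$ and $V(z_0)-P^\star\le\Delta$. When only $y$ moves, $V$ decreases by exactly the increase in $J$.

\begin{Lemma}[\textbf{Estimators}]\label{lem:est}
Let Assumption \ref{as:oracle} hold.

(a) Conditionally on the past, $\Diff(z',z;b)=\nabla J(z')-\nabla J(z)+X+Y$, where $\mE X=0$, $\rms(X)\le L\|z'-z\|/\sqrt b$ and $\rms(Y)\le\beta$. Likewise, $\Grad(z;b)=\nabla J(z)+X+Y$ with $\rms(X)\le\sigma/\sqrt b$, and $X=0$ for a full pass.

(b) If $\beta\le\varsigma/(3\ell+3)$, then along any adapted path with steps of length at most $h$, the tracker satisfies $\rms(g-\nabla J(z))\le\varsigma$ at every fixed time.
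\end{Lemma}
\begin{proof}
The $j$th coordinate of the estimator differs from $\partial_jQ_k(z;\xi)$ by
\[
\frac1{2\delta}\int_{-\delta}^{\delta}\big[\partial_jQ_k(z+se_j;\xi)-\partial_jQ_k(z;\xi)\big]ds,
\]
which has second moment at most $L^2\delta^2$. Let $Y$ collect these errors. Minkowski's inequality gives $\rms(Y)\le\beta$. The remainder $X$ is an average of at least $b$ independent centered terms, which proves (a).

For (b), the sampling error of the last reset has rms at most $\varsigma/3$. The centered parts of the at most $\ell$ increments \eqref{eq:tracker} are martingale differences, so their sum has rms at most $\varsigma/3$. The terms $Y$ contribute at most $(\ell+1)\beta\le\varsigma/3$.
\end{proof}

\begin{Lemma}[\textbf{Dual flow}]\label{lem:flow}
Let $\nabla J$ be Lipschitz, let Assumption \ref{as:loj} hold, and let $\eps>0$.

(a) If $\|G(x,y)\|\le\eps$, there is $(x,y')\in\cM$ with $\|y'-y\|\le r(\eps)$.

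(b) On $\mR^d\setminus\cM$, the flow $\dot z=-\iota G/\|G\|^2$ exists for all times $t\ge0$, is continuous, and never meets $\cM$. By time $t$ it has lowered $J$ by $t$ and traveled at most $r(\eps)+t/\eps$.
\end{Lemma}
\begin{proof}
For $0\le a\le1$ we have $\phi(a\eps)\le a^\alpha\phi(\eps)$. Hence $\phi^{-1}(u)\ge\eps(u/\phi(\eps))^{1/\alpha}$ for $u\le\phi(\eps)$, and
\begin{align}
\int_0^{\phi(\eps)}\frac{du}{\phi^{-1}(u)}\le r(\eps),\qquad\int_0^t\frac{du}{\phi^{-1}(u)}\le r(\eps)+\frac t\eps .\label{eq:length}
\end{align}
The vector field is locally Lipschitz off $\cM$. Along the flow, $x$ is fixed, $\psi$ increases at unit rate, and the speed is at most $1/\phi^{-1}(\psi)$. On bounded time intervals the trajectory therefore stays in a compact set disjoint from $\cM$. Together with \eqref{eq:length}, this proves (b).

For (a), suppose $(x,y)\notin\cM$ and run the flow backward. The gap starts at a value at most $\phi(\eps)$ and decreases to zero. By \eqref{eq:length} the path has length at most $r(\eps)$, so it converges to a point of $\cM$.
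\end{proof}

The second case of the next lemma is a parametric version of a result in \cite{rebjock}.

\begin{Lemma}[\textbf{Manifold ridges}]\label{lem:manifold}
Let $\nabla J$ be $L$-Lipschitz, and let Assumption \ref{as:loj} hold. Then Assumption \ref{as:manifold} holds if best responses are unique. It also holds if $\tau=0$ and $G$ is continuously differentiable.
\end{Lemma}
\begin{proof}
Let $y^o(x)$ be the unique best response. Since $\|G(x',y^o(x))\|\le L\|x'-x\|$, Lemma \ref{lem:flow}(a) gives $\|y^o(x')-y^o(x)\|\le r(L\|x'-x\|)$. Thus $\cM$ is the graph of a continuous map and is homeomorphic to $\mR^{d_1}$.

In the second case, fix $z^\star\in\cM$. Let $H=\partial_yG(z^\star)$, and let $\Pi$ be the orthogonal projection onto the range of $H$. By the implicit function theorem, $\{\Pi G=0\}$ is a manifold near $z^\star$, and it contains $\cM$. Let $z=(x,y)$ lie in this set. By Lemma \ref{lem:flow}(a), there is $(x,y')\in\cM$ with $\|y-y'\|\le\|G(z)\|/\nu$. As $z\to z^\star$, we have $G(z)=H(y-y')+o(\|y-y'\|)$. Applying $I-\Pi$ gives $\|G(z)\|\le o(1)\|G(z)\|$, so $G(z)=0$ for $z$ close to $z^\star$. The two sets therefore agree near $z^\star$.
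\end{proof}

\section{Proof of the ridge descent theorem}
\subsection{Key Lemma}
Homology is singular, with coefficients in $\mathbb Z/2$. We use two standard duality theorems \cite[Ch.~6]{spanier}.

\emph{Alexander duality.} If a manifold $\cM$ is closed in $\mR^d$ and $U\subseteq\mR^d$ is open, then $H_{d-k}(U,U\setminus\cM)\cong H^k_c(U\cap\cM)$, naturally with respect to inclusions of open sets. Here $H_c$ is cohomology with compact supports.

\emph{Poincar\'e duality.} For a $k$-manifold $\mathcal N$ without boundary, $H^k_c(\mathcal N)\cong H_0(\mathcal N)$, again naturally with respect to open inclusions.

\begin{Lemma}[\textbf{Linking}]\label{lem:link}
Under Assumption \ref{as:manifold}, every open ball $U$ around $z^\star\in\cM$ contains a singular chain $C_0$ whose boundary avoids $\cM$ and whose class in $H_*(\mR^d,\mR^d\setminus\cM)$ is nonzero.
\end{Lemma}
\begin{proof}
Let $\mathcal N$ be the component of $\cM$ that contains $z^\star$, and let $k$ be its dimension. Shrink $U$ so that it meets no other component. The map $H_0(U\cap\mathcal N)\to H_0(\mathcal N)$ is nonzero. By Poincar\'e duality, so is $H^k_c(U\cap\cM)\to H^k_c(\mathcal N)$, and the target is a direct summand of $H_c^k(\cM)$. By Alexander duality, $H_{d-k}(U,U\setminus\cM)\to H_{d-k}(\mR^d,\mR^d\setminus\cM)$ is nonzero.
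\end{proof}
Geometrically, $C_0$ is a small disc that crosses the ridge and cannot be pulled off it while its boundary stays off it. With unique best responses, $C_0$ can be a small ball in the $y$-variable, and the lemma reduces to Brouwer's no-retraction theorem.

\subsection{Proof of Theorem \ref{thm:ridge}}
Write $r=r(\eps)$, $J^\star=J(z^\star)$ and $\eta=s/3$. Assume that $\|\nabla J\|>\eps$ on $\mB(z^\star,r+3s)$. We prove the second alternative.

\emph{Step 1: a small linked chain.} Choose an open ball $U\subseteq\mB(z^\star,\eta)$ around $z^\star$ on which $J\le J^\star+\eps\eta$. Take $C_0$ from Lemma \ref{lem:link}.

\emph{Step 2: lowering its boundary.} Run the flow of Lemma \ref{lem:flow}(b) from $\partial C_0$ for time $\eps(s+\eta)$. Add the chain it sweeps out to $C_0$, and call the result $C_1$. The swept chain avoids $\cM$, so $C_1$ has the same nonzero class as $C_0$. Its boundary is the image of $\partial C_0$ at the final time. By Lemma \ref{lem:flow}(b),
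\[
\operatorname{supp}C_1\subseteq\mB(z^\star,r+s+2\eta),\qquad J\le J^\star+\eps\eta\ \text{ on }C_1,\qquad J\le J^\star-\eps s\ \text{ on }\partial C_1 .
\]

\emph{Step 3: lowering the whole chain.} Move each $z\in\operatorname{supp}C_1$ along $\dot z=-\nabla J/\|\nabla J\|^2$ for the time
\[
(J(z)-J^\star+\eps s)_+\le\eps(s+\eta).
\]
The speed is less than $1/\eps$ in $\mB(z^\star,r+3s)$, and $r+2s+3\eta=r+3s$. Hence the trajectories stay in this ball and are well defined. The running time is continuous in $z$ and vanishes on $\partial C_1$. We have thus constructed a homotopy that fixes $\partial C_1$.

The resulting chain $C_2$ has the same nonzero class in $H_*(\mR^d,\mR^d\setminus\cM)$, so it meets $\cM$. It also lies in $\mB(z^\star,r+3s)\cap\{J\le J^\star-\eps s\}$. Any point where it meets $\cM$ is the required $z'$.\hfill$\square$

\section{Proofs for local models}
\subsection{Key Lemma}
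Let $\mathcal I_t$ be the event that $\cE_t\le\eps/4$ and $\|\nabla J\|>\eps$ throughout $\cB_t$.

\begin{Lemma}[\textbf{Descent relation}]\label{lem:descent}
Under the assumptions of Theorem \ref{thm:model}, every realization satisfies
\[
V(z_{t+1})-V(z_t)\le-\frac{\eps R}4\,\mathbb I(\mathcal I_t)+4R\,\cE_t+\frac{\eps R}{100}\Big(1+\frac{2\cE_t^2}{\eps^2}\Big).
\]
\end{Lemma}
\begin{proof}
On $\cB_t$, the function $\widehat J_t$ differs from $J-J(z_t)$ by at most $2R\cE_t$.

\emph{Ascent step.} Here $x$ is fixed, so $V(z_{t+1})-V(z_t)\le J(z_t)-\max_{\cS_t}J+4R\cE_t\le 4R\cE_t$. On $\mathcal I_t$ we have $\|G\|>\eps/4$ throughout $\cS_t$. Following the unit-speed ascent flow in $y$ for length $R$ then shows that $\max_{\cS_t}J\ge J(z_t)+\eps R/4$.

\emph{Descent step.} We have $\|G(z_{t+1})\|\le\eps/2+\cE_t$. Also, $\phi(a\eps)\le\max\{1,a^2\}\phi(\eps)$ and $2\phi(\eps)\le\eps\, r(\eps)\le\eps R/100$. Therefore
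\[
V(z_{t+1})=J(z_{t+1})+2\psi(z_{t+1})\le\min_{\cF_t}J+4R\cE_t+\frac{\eps R}{100}\Big(1+\frac{2\cE_t^2}{\eps^2}\Big).
\]
Take $\bar z\in\cF_t\cap\cS_t$. Then $\min_{\cF_t}J\le J(\bar z)\le P(x_t)\le V(z_t)$, which proves the claim off $\mathcal I_t$.

On $\mathcal I_t$ we have $\|G(\bar z)\|\le\eps$. Lemma \ref{lem:flow}(a) gives $z^\star\in\cM$ with $J(z^\star)=P(x_t)$ and $\|z^\star-z_t\|\le R+r(\eps)$. Apply Theorem \ref{thm:ridge} with $s=R/4$. Its ball lies in $\cB_t$ because $2r(\eps)\le R/4$, so the first alternative is excluded. We obtain $z'\in\cM\cap\cB_t$ with $J(z')\le V(z_t)-\eps R/4$. Finally, $\|m_t^y(z')\|\le\cE_t\le\eps/4$, so $z'\in\cF_t$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:model}}
Consider one run, continued for the analysis through all $T$ iterations. The last two terms in Lemma \ref{lem:descent} have total expectation at most $0.021\eps R$. Summing over $t$ and using $\Delta\le\eps RT/100$ gives
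\[
\frac1T\sum_{t<T}\mP(\mathcal I_t)\le4(0.021+0.01)=0.124 .
\]
Markov's inequality gives $\mP(\cE_t>\eps/4)\le10^{-4}$. Hence, with probability at least $0.87$, we have $\cE_{\hat t}\le\eps/4$ and $\cB_{\hat t}$ contains a point with $\|\nabla J\|\le\eps$. In that case the run is accepted. The runs are independent and identically distributed, so the expected number of models is at most $T/0.87\le2T$.

An accepted point satisfies $\|\nabla J(w)\|\le5\eps/4+\cE_{\hat t}$. Conditionally on acceptance, its gradient therefore has rms at most $5\eps/4+\eps/(400\sqrt{0.87})<2\eps$.\hfill$\square$

\subsection{Corollaries of Theorem \ref{thm:model}}\label{app:cor}
Suppose that nodes $\zeta_1,\dots,\zeta_n\in\mB(0,2R)$ and continuous weights $l_j$ satisfy, for all $z$ and all $\|v\|\le2R$,
\begin{align}
\Big\|\nabla J(z+v)-\nabla J(z)-\sum_jl_j(v)\big[\nabla J(z+\zeta_j)-\nabla J(z)\big]\Big\|\le\frac\eps{1200}.\label{eq:stencil}
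\end{align}
Let $\Lambda\ge1$ be an upper bound on $\sum_j\max_{\|v\|\le 2R}|l_j(v)|$. In \eqref{eq:model}, take $b=(4800\Lambda LR/\eps)^2$. Use a tracker with $h=2R$, $\varsigma=\eps/1200$ and $\ell=\lceil\sigma/(LR)\rceil$. Choose $\delta$ so that $\beta\le\min\{\varsigma/(3\ell+3),\varsigma/(2\Lambda)\}$. Lemma \ref{lem:est} gives
\[
\rms(\cE_t)\le\varsigma+\frac\eps{1200}+\Lambda\Big(\frac{2LR}{\sqrt b}+\beta\Big)\le\frac\eps{400}.
\]
In one run, the batch parameters of the tracker sum to
\[
\cO\Big(\Big(1+\frac T\ell\Big)\frac{\sigma^2}{\eps^2}+\frac{T\ell L^2R^2}{\eps^2}\Big)=\cO\Big(\frac{\sigma^2+T(\sigma LR+L^2R^2)}{\eps^2}\Big).
\]
In both corollaries $\eps R\le100\Delta$, so $T=\cO(\Delta/(\eps R))$. Adding the $nT$ calls in \eqref{eq:model}, we obtain
\begin{align}
\mathrm{FC}=\cO\Big(\frac dK\Big[\frac{\sigma L\Delta}{\eps^3}+\frac{\sigma^2}{\eps^2}+\frac{n\Lambda^2L^2R\Delta}{\eps^3}\Big]+\frac{dn\Delta}{\eps R}\Big),\qquad
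\mathrm{CC}=\cO\Big(\frac{(D+n)\Delta}{\eps R}\Big).\label{eq:cost}
\end{align}

\begin{proof}[Proof of Corollary \ref{cor:pl}]
Take $R=100\eps/\nu$ and $a=\eps/(1200L)$. Let the nodes form a maximal $a$-separated subset of $\mB(0,2R)$, so that $n\le(1+4R/a)^d\le(2\kappa)^{\cO(d)}$. Let $(l_j)$ be a partition of unity subordinate to the open balls of radius $a$ around the nodes. Then $\Lambda=n$ is admissible, and \eqref{eq:stencil} holds because $\nabla J$ is $L$-Lipschitz. Substitute these values in \eqref{eq:cost}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:loj}]
Note that $p\ge2$. The ratio $r(\eps)/R$ tends to zero with $\eps$, because $1/p<\alpha-1\le1$.

The polynomials of degree at most $p-1$ on $\mR^d$ form a space of dimension $n$. Choose points $a_1,\dots,a_n$ in the unit ball that maximize the absolute Vandermonde determinant. By Cramer's rule, their Lagrange polynomials $\pi_j$ satisfy $|\pi_j|\le1$ on the unit ball. The Chebyshev growth bound for polynomials, applied on lines through the origin, gives $|\pi_j(a)|\le(2\|a\|)^{p-1}$ for $\|a\|\ge1$.

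Put $\Gamma=2^{p-1}n$, $\zeta_j=2Ra_j/\Gamma$ and $l_j(v)=\pi_j(\Gamma v/(2R))$. Then $\Lambda=n(2\Gamma)^{p-1}=\Gamma^p$ is admissible. The weights reproduce the Taylor polynomial of degree $p-1$ of $v\mapsto\nabla J(z+v)-\nabla J(z)$. Hence the left side of \eqref{eq:stencil} is at most
\[
\frac{\rho_p}{p!}\Big[(2R)^p+\Lambda\Big(\frac{2R}\Gamma\Big)^p\Big]\le\rho_p(2R)^p=\frac\eps{1200}.
\]
Now \eqref{eq:cost} gives the claim with $C_{d,p}=dn\Gamma^{2p}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exact}]
Use the same $R$, and let $m_t$ be the Taylor polynomial of degree $p-1$ of $\nabla J$ at $z_t$. Then $\cE_t\le\rho_p(2R)^p/p!\le\eps/400$, and Theorem \ref{thm:model} applies.
\end{proof}

\section{Proofs for the linearized ridge}
We work in the normalized units of Algorithm \ref{alg:fast}, so $L=1$ and $\|A(z)\|\le1$. Put $\omega=1/(100c^2)$. The normalized Lipschitz constant of $A$ is $\rho\bar\eps/L^2\le10^{-5}\kappa^{-2}\le\omega$, since $c\le17\kappa$. We choose $\delta$ so that $\beta\le\min\{\omega/2,\varsigma/(3\ell+3)\}$.

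Differentiating the identity $J(z+\iota u)-J(z)=\int_0^1\langle G(z+t\iota u),u\rangle dt$ in $z$ gives $\nabla J(z+\iota u)-\nabla J(z)=\int_0^1A(z+t\iota u)^\top u\,dt$. Consequently, with $A=A(z)$,
\begin{align}
\|G(z+v)-G(z)-Av\|\le\frac\omega2\|v\|^2,\qquad\|\nabla J(z+\iota u)-\nabla J(z)-A^\top u\|\le\frac\omega2\|u\|^2.\label{eq:lin}
\end{align}

\subsection{Key Lemmas}
\begin{Lemma}[\textbf{Quadratic subproblem}]\label{lem:solve}
Let $\|g^y\|\le1$ and $\eta\in[1/c,1]$. Put $M=\lceil4\sqrt{c/\eta}\rceil$ and $b=50Mc/\eta$. There is a routine $\Solve(z,g;\eta)$ that makes at most $2M$ calls to $\Diff$ with parameter $b$ and returns $v$ with $\|v\|\le1$ and $\mE q(v)\le-\chi+\eta$.
\end{Lemma}
\begin{proof}
\emph{Gradient estimate.} For $\|v\|\le1$, put $u=g^y+Av$. Then $\|u\|\le2$ and $\nabla q(v)=g+cA^\top u$. With independent batches, compute
\[
\hat u=g^y+\Diff^y(z+v,z;b),\qquad\widehat\nabla q(v)=g+c\|\hat u\|\,\Diff\big(z+\iota\hat u/\|\hat u\|,z;b\big),
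\]
omitting the last term if $\hat u=0$. By Lemma \ref{lem:est} and \eqref{eq:lin}, we have $\hat u=u+X_1+Y_1$ and
\[
\widehat\nabla q(v)-\nabla q(v)=c\big[A^\top(X_1+Y_1)+\|\hat u\|(X_2+Y_2)\big].
\]
Conditionally on what precedes it, each $X_i$ is centered with rms at most $b^{-1/2}$, and each $Y_i$ has rms at most $\omega$. In particular $\rms(\hat u)\le4$. Since $b\le200c^3$, we also have $\omega\le b^{-1/2}$. The error therefore has bias at most $5c\omega=1/(20c)$ and second moment at most $100c^2/b$.

\emph{Iteration.} We use the accelerated method of \cite{lan}, and include its analysis to account for the bias. Let $v_0=s_0=0$ and $a_k=2/(k+1)$, and let $\Pi$ be the projection onto the unit ball. For $k=1,\dots,M$, set
\[
\bar v_k=(1-a_k)v_{k-1}+a_ks_{k-1},\quad s_k=\Pi\Big(s_{k-1}-\frac k{4c}\widehat\nabla q(\bar v_k)\Big),\quad v_k=(1-a_k)v_{k-1}+a_ks_k,
\]
and return $v_M$. Let $v^\star$ minimize $q$ on the ball. Put $f_k=q(v_k)-q(v^\star)$ and $Z_k=\widehat\nabla q(\bar v_k)-\nabla q(\bar v_k)$. Convexity and $c$-smoothness of $q$, the projection inequality, and Young's inequality give, respectively,
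\begin{align*}
f_k&\le(1-a_k)f_{k-1}+a_k\Big[\langle\nabla q(\bar v_k),s_k-v^\star\rangle+\frac ck\|s_k-s_{k-1}\|^2\Big],\\
\langle\widehat\nabla q(\bar v_k),s_k-v^\star\rangle&\le\frac{2c}k\big[\|s_{k-1}-v^\star\|^2-\|s_k-v^\star\|^2-\|s_k-s_{k-1}\|^2\big],\\
-\langle Z_k,s_k-v^\star\rangle&\le-\langle Z_k,s_{k-1}-v^\star\rangle+\frac k{4c}\|Z_k\|^2+\frac ck\|s_k-s_{k-1}\|^2 .
\end{align*}
When these are combined, the terms $\|s_k-s_{k-1}\|^2$ cancel. Multiply by $k(k+1)/2$, take expectations and sum over $k$. Using $\|s_{k-1}-v^\star\|\le2$, we obtain
\[
\mE f_M\le\frac{4c}{M^2}+\frac2{20c}+\frac M{4c}\cdot\frac{100c^2}b\le\frac\eta4+\frac\eta{10}+\frac\eta2<\eta.\qedhere
\]
\end{proof}

In the next two lemmas, $e=g-\nabla J(z)$ is the tracker error.

\begin{Lemma}[\textbf{Frequent small decrements}]\label{lem:frequent}
With probability at least $1/50$, the descent slot drawn in a run is active and has $\chi<3$ and $\|e\|\le1$.
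\end{Lemma}
\begin{proof}
\emph{Ascent slots.} By smoothness, an active ascent slot raises $J$, and hence lowers $V$, by at least
\begin{align}
\tfrac14(\|g^y\|-\|e\|)-\tfrac1{32}\ge\tfrac3{32}-\tfrac14\|e\|.\label{eq:asc}
\end{align}

\emph{Descent slots.} Put $\Phi=J(z)+\frac c2\|g^y\|^2$, and consider an active descent slot with step $v$. Smoothness gives $J(z+v)\le J(z)+\langle g,v\rangle+\|e\|+\frac12$. The new value of $g^y$ is $u+X+Y$, where $u=g^y+Av$ has norm at most $2$. Conditionally on $v$, the term $X$ is centered with $\mE\|X\|^2\le\varsigma^2/(9\ell)\le1/(8c)$, and $\rms(Y)\le\omega$. Therefore
\[
\frac c2\,\mE\|u+X+Y\|^2\le\frac c2\|u\|^2+2c\omega+\frac18+c\omega^2\le\frac c2\|u\|^2+\frac12 .
\]
By \eqref{eq:q} and Lemma \ref{lem:solve} with $\eta=1$,
\begin{align}
\mE[\Phi_{\rm new}-\Phi\mid\text{past}]\le2-\chi+\|e\|.\label{eq:desc}
\end{align}

\emph{Open stages.} At the start of an open stage, $V\ge J\ge\Phi-c/8$. At its end, the PL inequality gives $V\le J+\kappa\|G\|^2\le J+\frac c8(\|g^y\|^2+\|e\|^2)$. Thus
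\begin{align}
V_{\rm end}-V_{\rm start}\le\Phi_{\rm end}-\Phi_{\rm start}+\frac c8-\frac{3c}8\|g^y_{\rm end}\|^2+\frac c8\|e_{\rm end}\|^2.\label{eq:stage}
\end{align}

\emph{Counting cycles.} Once a slot is inactive, so is the rest of its stage. Every cycle therefore has one of three types.
\begin{enumerate}
\item Stage 2 is not open. Then all $c$ ascent slots are active.
\item Stage 2 is open and ends with $\|g^y\|>1$.
\item Stage 2 is open and ends with $\|g^y\|\le1$. Then all $c$ descent slots are active.
\end{enumerate}
Let $n_1,n_2,n_3$ be the numbers of cycles of each type, so that $c(n_1+n_2+n_3)=T$. Tracker resets occur between cycles and do not change $V$. Sum \eqref{eq:asc}--\eqref{eq:stage} over the run. By Lemma \ref{lem:est}(b), the terms in $e$ contribute at most $(\varsigma/4+\varsigma+\varsigma^2/8)T\le0.013T$ in expectation. Writing $\sum_{\rm act}$ for the sum over active descent slots, we get
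\[
-\Delta\le\mE\Big[-\frac{3c}{32}n_1-\frac c4n_2+\frac c8n_3+\sum\nolimits_{\rm act}(2-\chi)\Big]+0.013T .
\]
The first three terms in the bracket sum to at most $-\frac3{32}T+cn_3$. Moreover, $cn_3$ is at most the number of active descent slots. Since $\Delta\le T/64$,
\[
\mE\sum\nolimits_{\rm act}(3-\chi)\ge\Big(\frac3{32}-0.013-\frac1{64}\Big)T\ge\frac T{16}.
\]
Each summand is at most $3\,\mathbb I(\chi<3)$. Hence the drawn slot is active with $\chi<3$ with probability at least $1/48$. Finally, $\mP(\|e\|>1)\le10^{-4}$.
\end{proof}

\begin{Lemma}[\textbf{Extrapolation}]\label{lem:extra}
Conditionally on an active state with $\chi<3$ and $\|e\|\le1$, the candidate $w$ satisfies $\rms(\nabla J(w))\le6.5$.
\end{Lemma}
\begin{proof}
Optimality of $v^\star$ on the unit ball gives $\langle\nabla q(v^\star),v^\star\rangle=-\|\nabla q(v^\star)\|$. By convexity, $0=q(0)\ge-\chi+\|\nabla q(v^\star)\|$, so $\|\nabla q(v^\star)\|<3$. For $v=\Solve(z,g;1/c)$, convexity, $c$-smoothness and the optimality of $v^\star$ give
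\[
\mE\|\nabla q(v)-\nabla q(v^\star)\|^2\le2c\,\mE[q(v)-q(v^\star)]\le2 .
\]
Let $u=g^y+Av$. By \eqref{eq:lin}, the gradient $\nabla J(z+c\,\iota u)$ is within $\frac\omega2(2c)^2=0.02$ of $\nabla J(z)+cA^\top u=\nabla q(v)-e$. By Lemma \ref{lem:est} and \eqref{eq:lin}, we also have $\rms(w-z-c\,\iota u)\le c(1/c+\omega)\le1.01$. Adding these bounds gives $\rms(\nabla J(w))\le3+\sqrt2+1+0.02+1.01\le6.5$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fast}}
\emph{Accuracy.} The final gradient estimate has error of rms at most $1/100$. On the event of Lemma \ref{lem:frequent}, the estimate has rms at most $7$ by Lemma \ref{lem:extra}, so it passes the test with probability at least $3/4$. A run is therefore accepted with probability at least $3/200$, and the expected number of runs is $\cO(1)$. Conditionally on acceptance,
\[
\rms(\nabla J(w))\le14+\frac{0.01}{\sqrt{3/200}}\le15 .
\]
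In the original units this bound is $15\bar\eps\le\eps$.

\emph{Cost.} The condition $\eps\le\sqrt{L\Delta}/\kappa$ implies that the normalized gap is at least $c^2$. Hence $c^2\le T=\cO(L\Delta/\eps^2)$, where the last expression is in the original units. The batch parameters in one run sum to
\[
\cO\Big(\underbrace{(1+T/\ell)B}_{\text{resets and test}}+\underbrace{T\ell}_{\text{increments}}+\underbrace{Tc^2}_{\text{descent steps}}+\underbrace{c^4}_{\text{candidate}}\Big)=\cO\big(B+T(\sqrt B+\kappa^2)\big).
\]
The number of calls to the primitives is $\cO(T\sqrt c+c)=\cO(T\sqrt\kappa)$. A call with parameter $b$ costs $\cO(d(b/K+1))$ queries per agent and $\cO(D)$ rounds. This gives the stated bounds on FC and CC. The claims on storage and computation follow from the form of Algorithm \ref{alg:fast} and of $\Solve$.\hfill$\square$

\end{document}
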